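# Random Projection, Penalized k-Means and a Sweep Give (1−δ)k Cuts at the Optimal Cheeger Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case analyses of spectral clustering with k-means have relied on a gap after the k-th eigenvalue of the normalized Laplacian. The higher-order Cheeger inequalities need no gap, but their proofs replace k-means by a random geometric partition. Lee, Oveis Gharan and Trevisan asked whether k-means itself can be analyzed in that setting.

We show that it can, with no asymptotic loss. Fix δ > 0. Project the bottom k eigenvectors at random to O(log k) dimensions, normalize the points, and weight them by degree times squared length. Then minimize the k-means cost plus a prescribed penalty per center. For every graph, with probability 9/10, *every local optimum* has at least (1−δ)k clusters in which a sweep finds a set of conductance $O(\sqrt{\lambda_k\log k})$. A local move inserts, deletes or relocates one center. No algorithm can improve the factor $\sqrt{\log k}$.

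We also treat ordinary optimal k-means, with no normalization, penalty or sweep. On a random projection of 2k eigenvectors it returns, with probability 9/10, a k-way partition of average conductance $O(\log k\sqrt{\Lambda\lambda_{2k}})$. Here Λ is the logarithm of the total volume divided by the minimum degree. This result fails without the projection. On some weighted graphs, the exact eigenvectors give every cluster conductance 1/2, while the projected ones give average conductance $\tilde O(k^{-1/2})$.

## 1 Introduction

Let $G=(V,E,w)$ be an undirected graph on $n$ vertices with nonnegative weights and positive degrees $d_u=\sum_v w_{uv}$. Loops are allowed. A set $S$ has volume $\mu(S)=\sum_{u\in S}d_u$ and conductance $\phi(S)=w(S,V\setminus S)/\mu(S)$. Graph clustering asks for many disjoint sets of small conductance.

Let $f_1,\dots,f_n$ be orthonormal eigenvectors of $\mathcal L=I-D^{-1/2}AD^{-1/2}$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The spectral embedding of dimension $\ell$ is

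$$F_\ell(u)=d_u^{-1/2}\,(f_1(u),\dots,f_\ell(u))^T .$$

Standard spectral clustering runs k-means on the points $F_k(u)$ with weights $d_u$.

Peng, Sun and Zanetti [12] proved that this recovers the best partition when $\lambda_{k+1}$ exceeds its maximum conductance by a factor $\Omega(k^3)$. Kolev and Mehlhorn [3] replaced the maximum by the average. They also analyzed an efficient implementation, based on the power method and a variant of Lloyd's algorithm. The required ratio has since dropped to $\Omega(k)$ [11], and to a constant for nearly balanced clusters [9]. These results say nothing about a graph without such a gap.

For arbitrary graphs the benchmark is the following theorem. Louis et al. [7] independently proved a version with $\Omega(k)$ sets.

**▶ Theorem 1.1** (Lee, Oveis Gharan and Trevisan [5]). *Fix $\delta\in(0,1)$. For every graph and $2\le k\le n$ there are at least $(1-\delta)k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. The factor $\sqrt{\log k}$ is optimal.*

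Li [6] recently obtained the same bound for exactly $k$ sets, and reports an independent proof by Lau. The algorithms in [5, 6, 7] cut the embedding with a random partition designed for the proof. Whether k-means can play this role is posed as an open problem in [5, Section 1]. There, Section 1.1 suggests applying it to the normalized points and then sweeping each cluster.

### Our Results

We prove that a weighted and penalized form of this suggestion matches Theorem 1.1. Given $\delta\in(0,1)$, put

$$\varepsilon=\delta/16,\qquad h=\lceil C_0\,\varepsilon^{-2}\log(k/\varepsilon)\rceil,\qquad \gamma=\varepsilon^2/(96h),\tag{1}$$

where $C_0$ is a large absolute constant. The procedure has three steps.

1. **Project.** Let $\Gamma$ have $h$ rows and independent $N(0,1/h)$ entries. Let $Y=\Gamma F_k$, rescaled so that $\sum_u d_u\|Y(u)\|^2=k$.

2. **Cluster.** Put $r_u=\|Y(u)\|$, $x_u=Y(u)/r_u$ and $m_u=d_ur_u^2$, ignoring vertices with $r_u=0$. Over nonempty finite subsets $C$ of the unit ball, minimize
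$$\mathrm{Obj}(C)=\sum_u m_u\min_{c\in C}\|x_u-c\|^2+\gamma|C|.\tag{2}$$
Assign each vertex to a nearest center, breaking ties arbitrarily. Call the clusters $A_1,\dots,A_N$.

3. **Sweep.** Let $S_i$ have the least conductance among the nonempty sets $\{u\in A_i:r_u^2>t\}$, $t\ge0$.

Objective (2) is k-means with the number of centers chosen by a penalty, also known as DP-means [4]. A minimizer with $N$ centers is an optimal $N$-means solution. A *move* inserts, deletes or relocates one center, as in classical local search [1, 2]. A *local optimum* is a set $C$ that no move improves.

**▶ Theorem 1.2 (Main Theorem).** *Let $G$ be any graph, $2\le k\le n$ and $\delta\in(0,1)$.*

**(a)** *(Every Local Optimum is Good) With probability at least 9/10 over $\Gamma$, the following holds for all local optima of (2). At least $(1-\delta)k$ of the disjoint sets $S_i$ satisfy*
$$\phi(S_i)=O\big(\delta^{-3}\sqrt{\lambda_k\log(k/\delta)}\big).$$

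**(b)** *(An Efficient Algorithm) Suppose we are given $\tau\in(0,1)$ with $\tau\ge\lambda_k$. Replace Step 1 by a polynomial filter applied to $h$ Gaussian vectors, and Step 2 by local search. With probability at least 9/10, the output satisfies the conclusion of (a) with $\tau$ in place of $\lambda_k$. The algorithm uses $|E|\,\tau^{-1}\log(n/\tau)\cdot\mathrm{poly}(k/\delta)$ exact arithmetic operations.*

If a partition of $V$ is wanted, keep these good sets and add all other vertices to the one of largest volume. Its conductance is then at most the sum of the other conductances. So the average conductance obeys the same bound, up to a factor 2.

Our second theorem concerns k-means as it is used in [3, 12]: degree weights, exactly $k$ clusters, and no further processing. Let $\Lambda=\log_2(\mu(V)/\min_u d_u)$. For unweighted graphs $\Lambda\le2\log_2n$.

**▶ Theorem 1.3.**

**(a)** *(With Projection) Let $G$ be any graph and $2\le k\le n/2$. Let $\Gamma$ be a Gaussian matrix with $\lceil C_1\log k\rceil$ rows, for a large absolute constant $C_1$. With probability at least 9/10, every optimal k-means partition of the points $\Gamma F_{2k}(u)$ with weights $d_u$ satisfies*
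$$\frac1k\sum_{i=1}^k\phi(A_i)^2=O\big(\log^2k\cdot\Lambda\cdot\lambda_{2k}\big).$$

**(b)** *(Without Projection) For every large $k$ there is a regular weighted graph with $\lambda_{2k}=O(\log k/k)$ and $\Lambda=O(\log^2k)$ that has the following property. In every optimal k-means partition of $F_k$, or of $F_{2k}$, every cluster has conductance $1/2$.*

On the graphs of part (b), part (a) gives average conductance $O(k^{-1/2}\log^{5/2}k)$. Low-dimensional random embeddings have been used to save time while approximately preserving the clustering [8, 10, 14]. Theorem 1.3 shows that they can improve the clustering by a factor polynomial in $k$.

**Table 1.** Comparison with earlier work, for fixed δ.

| | Gap assumption | Rounding | Guarantee |
|---|---|---|---|
| [3, 9, 11, 12] | required | k-means | close to the best partition |
| [5] | none | random partition, sweep | $(1-\delta)k$ sets, $O(\sqrt{\lambda_k\log k})$ |
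| [6] | none | repeated random partitions and minimum cuts | $k$ sets, $O(\sqrt{\lambda_k\log k})$ |
| Theorem 1.2 | none | penalized k-means, sweep | $(1-\delta)k$ sets, $O(\sqrt{\lambda_k\log k})$ |
| Theorem 1.3 (a) | none | optimal k-means | $k$ parts, average $O(\log k\sqrt{\Lambda\lambda_{2k}})$ |

The existence of the sets in Theorem 1.2 was known. The new statement is that local optimization of the k-means cost must find them. For fixed δ, a local optimum may have up to $O(k\log k)$ centers, and our constants are large. We make no claim about fixed points of Lloyd's iteration, which need not be local optima in our sense.

## 2 Highlights of the Proof

The normalization, the weights, the projection and the sweep come from [5]. Our contribution is a bound on the edges that k-means cuts, although its objective never looks at an edge.

The bound combines two facts. The eigenvector equation forces the endpoints of cut edges to lie close to the boundaries between clusters, on average. On the other hand, a local optimum cannot have much weight close to a boundary, because a center would gain by moving toward that weight. In $h$ dimensions a center can approach many points at once, losing only a factor $\sqrt h$. This is why the projection helps.

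### 2.1 Notation

**Embeddings.** For $Y:V\to\mathbb R^h$ write $\|Y\|^2=\sum_ud_u\|Y(u)\|^2$ and

$$(LY)(u)=\frac1{d_u}\sum_vw_{uv}\big(Y(u)-Y(v)\big),\qquad \lambda(Y)=\frac{\|LY\|}{\|Y\|}.$$

Then $\lambda(F_\ell)\le\lambda_\ell$, and Cauchy–Schwarz gives

$$\sum_{\{u,v\}}w_{uv}\|Y(u)-Y(v)\|^2=\sum_ud_u\langle Y(u),(LY)(u)\rangle\le\lambda(Y)\|Y\|^2.\tag{3}$$

**Instances.** An *instance* consists of points $x_u\in\mathbb R^h$, weights $m_u>0$, and symmetric capacities $\omega_{uv}\ge0$ with $\sum_v\omega_{uv}\le m_u$. A nonempty set $U$ has weight $m(U)$ and weighted centroid $\bar x(U)$. The *radial instance* of $Y$ has the points and weights of Step 2, and

$$\omega_{uv}=w_{uv}\min(r_u,r_v)^2 .$$

We call $Y$ *$(k,\varepsilon)$-spread* if $\|Y\|^2=k$ and its radial instance satisfies

$$\|\bar x(U)\|^2\le \frac1{m(U)}+\varepsilon\qquad\text{for all nonempty }U.\tag{4}$$

**Margins.** Fix centers $c_1,\dots,c_N$ and a nearest-center partition $A_1,\dots,A_N$. Let $c(u)$ be the center of $u$, and put $M_i=m(A_i)$ and $D_{ij}=\|c_i-c_j\|$. For $v\notin A_i$ let

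$$b_i(v)=\sum_{u\in A_i}\omega_{uv},\qquad \mathrm{mar}_i(v)=\|x_v-c_i\|^2-\|x_v-c(v)\|^2\ge0 .$$

For a set $B$ disjoint from $A_i$ let

$$e_i(B)=\sum_{v\in B}b_i(v),\qquad \Phi_i(B)=\sum_{v\in B}b_i(v)\,\mathrm{mar}_i(v).$$

We write $e_i$ and $\Phi_i$ when $B$ consists of all points outside $A_i$. Note that $b_i(v)\le m_v$ and $e_i\le M_i$.

For $u\in A_i$ and $v\in A_j$ with $i\ne j$, we have $\mathrm{mar}_i(v)+\mathrm{mar}_j(u)=2\langle x_u-x_v,c_i-c_j\rangle$. Hence

$$\sum_i\Phi_i=2\sum_{\{u,v\}}\omega_{uv}\langle x_u-x_v,\,c(u)-c(v)\rangle,\tag{5}$$

and every inner product in this sum is nonnegative.

**Test directions.** Let $\Theta$ be a multiset of $O(h^4)$ vectors in $\{\pm h^{-1/2}\}^h$ that is closed under negation and has 4-wise independent coordinates. For $\theta$ uniform in $\Theta$ we have $\mathbb E\langle\theta,y\rangle^2=\|y\|^2/h$ and $\mathbb E\langle\theta,y\rangle^4\le3\|y\|^4/h^2$. Hölder's inequality gives

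$$\mathbb E|\langle\theta,y\rangle|\ge\|y\|/\sqrt{3h}.\tag{6}$$

### 2.2 Structural Results

The first lemma is a finite counterpart of the boundary term in Pollard's formula for the Hessian of the k-means cost [13].

**▶ Lemma 2.1 (Relocating a Center).** *Consider any instance, a nonempty cluster $A_i$ and a set $B$ disjoint from it. Let $\theta$ be a random unit vector with the same law as $-\theta$, and put*
$$a=\sum_{v\in B}b_i(v)\,\mathbb E|\langle\theta,x_v-c_i\rangle|,\qquad s=\frac a{4M_i}.$$
*If no relocation of $c_i$ to $c_i+s\theta$ lowers the k-means cost by more than $\eta$, then*
$$a^2\le8M_i\big(\Phi_i(B)+\eta\big).$$

*Proof.* Keep $A_i$ with the relocated center. Since $\mathbb E\theta=0$, its cost rises by $M_is^2$ in expectation. Let each $v\in B$ switch to that center if this helps. It saves

$$m_v\big(2s\langle\theta,x_v-c_i\rangle-s^2-\mathrm{mar}_i(v)\big)_+\ \ge\ b_i(v)\Big(2s\langle\theta,x_v-c_i\rangle_+-s^2-\mathrm{mar}_i(v)\Big).$$

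By symmetry, $2\,\mathbb E\langle\theta,y\rangle_+=\mathbb E|\langle\theta,y\rangle|$. Using $e_i(B)\le M_i$, the expected net saving is at least
$$sa-2M_is^2-\Phi_i(B)=\frac{a^2}{8M_i}-\Phi_i(B).$$
By assumption it is at most $\eta$. ◀

Applying Cauchy–Schwarz directly to (5) would produce a factor $\sqrt{\lambda(Y)}$. We need $\lambda(Y)$. We obtain it by separating radial and tangential parts, as one does for harmonic maps into a sphere.

**▶ Lemma 2.2 (The Total Margin is Small).** *For the radial instance of $Y$ and any centers in the unit ball, $\sum_i\Phi_i\le4\lambda(Y)\|Y\|^2$.*

*Proof.* The inner products in (5) are nonnegative, and $\omega_{uv}\le w_{uv}r_ur_v$. Therefore
$$\sum_i\Phi_i\le2\sum_u\langle c(u),J_u\rangle\le2\sum_u\|J_u\|,\qquad\text{where } J_u=r_u\sum_vw_{uv}\big(r_vx_u-Y(v)\big).$$

The component of $J_u$ along $x_u$ is $\sum_vw_{uv}(r_ur_v-\langle Y(u),Y(v)\rangle)$. It lies between $0$ and $\frac12\sum_vw_{uv}\|Y(u)-Y(v)\|^2$. By (3), these components sum to at most $\lambda(Y)\|Y\|^2$.

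The vectors $J_u$ and $d_ur_u(LY)(u)$ differ by a multiple of $x_u$. So the component of $J_u$ orthogonal to $x_u$ has norm at most $d_ur_u\|(LY)(u)\|$. These norms sum to at most $\|Y\|\|LY\|=\lambda(Y)\|Y\|^2$. ◀

Call $C$ *$\eta$-stable* if no move lowers (2) by more than $\eta$. In Section 3 we derive the following deterministic statement.

**▶ Theorem 2.3 (Stable Solutions Give Sparse Cuts).** *Let $Y:V\to\mathbb R^h$ be $(k,\varepsilon)$-spread, with $0<\varepsilon\le1/16$. Let $\gamma=\varepsilon^2/(96h)$ and $\eta=\gamma^2\tau/4$ for some $\tau\in[0,1]$. For every $\eta$-stable $C$, at least $(1-3\varepsilon)k$ of the sets $S_i$ satisfy*
$$\phi(S_i)\le350\,\varepsilon^{-2}\sqrt{h\,(\lambda(Y)+\tau)} .$$

In Section 4 we show that logarithmic dimension suffices for (4). This adapts the dimension reduction of [5, Section 4.1].

**▶ Lemma 2.4 (Projection).** *Let $k\ge2$ and $0<\varepsilon\le1/16$. Suppose $F:V\to\mathbb R^\ell$ satisfies $\|F\|^2=k$ and $\sum_ud_uF(u)F(u)^T\preceq(1+\varepsilon/8)I$. Let $h\ge C_0\varepsilon^{-2}\log(k/\varepsilon)$, and let $Y$ be $\Gamma F$ rescaled to $\|Y\|^2=k$. With probability at least 9/10, $Y$ is $(k,\varepsilon)$-spread and $\lambda(Y)\le8\lambda(F)$.*

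## 3 The Proof of Part (a) of Theorem 1.2

The embedding $F_k$ satisfies $\sum_ud_uF_k(u)F_k(u)^T=I$. Part (a) therefore follows from Lemma 2.4 and Theorem 2.3 with $\tau=0$. We now prove Theorem 2.3, and assume its hypotheses throughout this section.

Note that $\eta\le\gamma/16$. No cluster is empty, since deleting its center would save $\gamma$. We may test moves to points outside the unit ball, because projecting a center onto the ball increases no distance to a data point. Relocating $c_j$ to its centroid shows that

$$M_j\|\bar x(A_j)-c_j\|^2\le\eta.\tag{7}$$

**▶ Lemma 3.1 (No Cluster is Heavy).** *Every cluster satisfies $M_i\le1/(1-2\varepsilon)$.*

*Proof.* Let $\bar a$ be the weighted mean of $\|x_u-c_i\|$ over $A_i$. Insert the center $c_i+s\theta$, with $\theta$ uniform in $\Theta$ and $s=\bar a/(2\sqrt{3h})$. By (6), the expected saving in k-means cost is at least

$$\sum_{u\in A_i}m_u\,\mathbb E\big(2s\langle\theta,x_u-c_i\rangle-s^2\big)_+\ \ge\ M_i\Big(\frac{s\bar a}{\sqrt{3h}}-s^2\Big)=\frac{M_i\bar a^2}{12h}.$$

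By stability this is at most $\gamma+\eta\le2\gamma$.

Let $\sigma^2=1-\|\bar x(A_i)\|^2$. This is the weighted mean of $\langle x_u-c_i,\,x_u-\bar x(A_i)\rangle$ over $A_i$, so $\sigma^2\le2\bar a$. Hence $M_i\sigma^4\le96h\gamma=\varepsilon^2$. If $M_i\ge1$, then $\sigma^2\le\varepsilon$, and (4) gives $1-\varepsilon\le1/M_i+\varepsilon$. ◀

**▶ Lemma 3.2 (Close Centers Need Weight).** *For all $i\ne j$ we have $M_jD_{ij}^2\ge\gamma/4$. In particular, $N\le16k/\gamma$.*

*Proof.* Delete $c_j$ and assign $A_j$ to $c_i$. By (7), the k-means cost rises by at most
$$M_j\big(\|\bar x(A_j)-c_i\|^2-\|\bar x(A_j)-c_j\|^2\big)\le2M_jD_{ij}^2+\eta .$$
Stability gives $\gamma\le2M_jD_{ij}^2+2\eta$, which implies the first claim. The second follows from $D_{ij}\le2$ and $\sum_jM_j=k$. ◀

**▶ Lemma 3.3 (The Boundary of a Cluster).** *Every cluster satisfies*
$$e_i\le17\sqrt{M_i(\Phi_i+\eta/\gamma)/\gamma}.$$

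*Proof.* Call $v\notin A_i$ *far* if $\|x_v-c_i\|\ge1/16$, and *near* otherwise. Let $B_0$ be the set of far vertices and $B_j$ the set of near vertices in $A_j$.

*Far vertices.* Apply Lemma 2.1 to $B_0$, with $\theta$ uniform in $\Theta$. By (6), $a\ge e_i(B_0)/(16\sqrt{3h})$. Therefore

$$e_i(B_0)^2\le6144\,hM_i(\Phi_i+\eta)\le M_i(\Phi_i+\eta)/\gamma.\tag{8}$$

*Near vertices.* Let $J=\{j\ne i:B_j\ne\emptyset\}$, and assume that $J$ is not empty. Then $\|c_i\|\ge15/16$. A vertex of $B_j$ is within $1/16$ of both $c_i$ and $c_j$, so $D_{ij}\le1/8$ for $j\in J$. Lemma 3.2 gives $M_j\ge16\gamma$, and then (7) gives $\|\bar x(A_j)-c_j\|\le1/16$.

It follows that the centroid of $U=\bigcup_{j\in J}A_j$ is within $3/16$ of $c_i$, and so has norm at least $3/4$. By (4), $m(U)\le2$. Using Lemma 3.2 again,

$$\sum_{j\in J}D_{ij}^{-2}\le\frac4\gamma\sum_{j\in J}M_j\le\frac8\gamma,\qquad |J|\le\frac1{8\gamma}.\tag{9}$$

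Every $v\in A_j$ satisfies $\langle x_v-c_i,c_j-c_i\rangle\ge D_{ij}^2/2$. Apply Lemma 2.1 to $B_j$ with $\theta=\pm(c_j-c_i)/D_{ij}$. Then $a\ge e_i(B_j)D_{ij}/2$, so
$$e_i(B_j)^2D_{ij}^2\le32M_i\big(\Phi_i(B_j)+\eta\big).$$
Cauchy–Schwarz and (9) yield

$$\Big(\sum_{j\in J}e_i(B_j)\Big)^2\le\frac{256}\gamma\,M_i\,(\Phi_i+\eta/\gamma).$$

Together with (8), this proves the lemma. ◀

The penalty $\gamma\asymp\varepsilon^2/h$ has to meet two demands. It must be small enough to split heavy clusters in Lemma 3.1, and large enough to keep the sum in (9) of order $h/\varepsilon^2$.

*Proof of Theorem 2.3.* Write $\lambda=\lambda(Y)$. Lemmas 2.2, 3.2 and 3.3 and Cauchy–Schwarz give

$$\sum_ie_i\le17\sqrt{k\,(4\lambda k+N\eta/\gamma)/\gamma}\le34\,k\sqrt{(\lambda+\tau)/\gamma}.$$

Let $S_i(t)=\{u\in A_i:r_u^2>t\}$. Then $\int_0^\infty\mu(S_i(t))\,dt=M_i$, and hence

$$\sum_iM_i\,\phi(S_i)\le\sum_i\int_0^\infty w\big(S_i(t),V\setminus S_i(t)\big)\,dt=\sum_{\{u,v\}}w_{uv}|r_u^2-r_v^2|+\sum_ie_i .$$

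For the equality, an edge between two clusters contributes $w_{uv}(r_u^2+r_v^2)=w_{uv}|r_u^2-r_v^2|+2\omega_{uv}$. Every other edge contributes $w_{uv}|r_u^2-r_v^2|$.

By Cauchy–Schwarz and (3), the first sum on the right is at most $\sqrt{\lambda k}\cdot\sqrt{2k}$. Thus
$$\sum_iM_i\phi(S_i)\le35k\sqrt{(\lambda+\tau)/\gamma}.$$

By Markov's inequality, the clusters with $\phi(S_i)\le35\varepsilon^{-1}\sqrt{(\lambda+\tau)/\gamma}$ have total weight at least $(1-\varepsilon)k$. By Lemma 3.1, there are at least $(1-\varepsilon)(1-2\varepsilon)k\ge(1-3\varepsilon)k$ of them. Substituting $\gamma$ gives the stated bound. ◀

## 4 The Projected Embedding is Spread

*Proof of Lemma 2.4.* Put $Y'=\Gamma F$, $r'_u=\|Y'(u)\|$ and $m'_u=d_u{r'_u}^2$. Then $m=\kappa m'$, where $\kappa=k/\|Y'\|^2$. Define

$$Z=\sum_{u,v}d_ud_v\,r'_ur'_v\Big(\langle Y'(u),Y'(v)\rangle-\langle F(u),F(v)\rangle-\tfrac\varepsilon3r'_ur'_v\Big)_+ .$$

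For large $C_0$, each of the following three events fails with probability at most $1/30$.

*(i) $\kappa\le1+\varepsilon/8$.* For a unit vector $f$, the variable $\|\Gamma f\|^2$ has mean $1$ and variance $2/h$. So $\mathbb E\big|\|Y'\|^2-k\big|\le k\sqrt{2/h}$, and Markov's inequality applies.

*(ii) $\|LY'\|^2\le30\|LF\|^2$.* We have $LY'=\Gamma LF$, so $\mathbb E\|LY'\|^2=\|LF\|^2$.

*(iii) $Z\le\varepsilon/12$.* For unit vectors $f,g$, consider
$$X=\|\Gamma f\|\|\Gamma g\|\big(\langle\Gamma f,\Gamma g\rangle-\langle f,g\rangle-\tfrac\varepsilon3\|\Gamma f\|\|\Gamma g\|\big)_+ .$$
By polarization, $X=0$ whenever $\Gamma$ preserves the squared norms of $f$, $g$ and $f\pm g$ up to a factor $1\pm\varepsilon/6$. By the chi-squared tail bound, this fails with probability at most $8e^{-\Omega(\varepsilon^2h)}$. Also $\mathbb EX^2=O(1)$, so Cauchy–Schwarz gives $\mathbb EX=O(e^{-\Omega(\varepsilon^2h)})$. By homogeneity, $\mathbb EZ=O(k^2e^{-\Omega(\varepsilon^2h)})$, and Markov's inequality applies.

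Assume all three events. Then (i) and (ii) give $\lambda(Y)\le8\lambda(F)$.

To prove (4), fix $U$. The matrix hypothesis on $F$ implies
$$\Big\|\sum_{u\in U}d_ur'_uF(u)\Big\|^2\le(1+\varepsilon/8)\,m'(U).$$
By the definition of $Z$,

$$m'(U)^2\|\bar x(U)\|^2=\Big\|\sum_{u\in U}d_ur'_uY'(u)\Big\|^2\le(1+\varepsilon/8)\,m'(U)+\tfrac\varepsilon3m'(U)^2+Z .$$

If $m(U)\ge1$, this gives

$$\|\bar x(U)\|^2\le\frac{(1+\varepsilon/8)^2}{m(U)}+\frac\varepsilon3+\kappa^2Z\le\frac1{m(U)}+\varepsilon .$$

If $m(U)<1$, then (4) holds because $\|\bar x(U)\|\le1$. ◀

## 5 An Efficient Algorithm

We prove part (b) of Theorem 1.2, using the parameters (1).

### 5.1 Computing the Embedding

As in [14], we filter random vectors instead of computing eigenvectors. Let $p=\lceil C\tau^{-1}\log(n/(\varepsilon\tau))\rceil$ for a large constant $C$, and define

$$q(x)=\Pr[\mathrm{Bin}(p,x/2)\le p\tau],\qquad x\in[0,2].$$

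This is a polynomial of degree at most $p$ with values in $[0,1]$. Its derivative is a multiple of $x^j(1-x/2)^{p-j-1}$ with $j=\lfloor p\tau\rfloor$, so its coefficients take $O(p)$ operations. Chernoff's bounds give $q(x)\ge1-e^{-p\tau/6}$ for $x\le\tau$, and $q(x)\le e^{-p\tau/4}$ for $x\ge4\tau$.

Let $Q=q(\mathcal L)$, and let $F(u)\in\mathbb R^n$ be row $u$ of $D^{-1/2}Q$. Then $\sum_ud_uF(u)F(u)^T=Q^2\preceq I$. Since $\lambda_k\le\tau$, we have $\|F\|^2=\operatorname{tr}Q^2\ge k/(1+\varepsilon/8)$. Moreover,

$$\|LF\|^2=\sum_j\lambda_j^2q(\lambda_j)^2\le16\tau^2\|F\|^2+4ne^{-p\tau/2}\le17\tau^2\|F\|^2 .$$

After rescaling to $\|F\|^2=k$, Lemma 2.4 applies. With probability at least $9/10$, the resulting $Y$ is $(k,\varepsilon)$-spread and $\lambda(Y)=O(\tau)$.

Up to scale, the points $Y(u)$ are the rows of $D^{-1/2}Q\,\Gamma^T$. Horner's rule computes this matrix in $O(ph|E|)$ operations, without forming $F$.

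### 5.2 The Local Search

The proof of Theorem 2.3 uses stability only under these moves:

- the $N$ relocations to centroids in (7);
- the $N|\Theta|$ insertions in Lemma 3.1;
- the $N$ deletions in Lemma 3.2;
- the at most $N|\Theta|+2N^2$ relocations in Lemma 3.3.

Each is given by an explicit formula in the current centers and clusters, followed by projection onto the unit ball. For an empty cluster we list only the deletion.

Start from $C=\{0\}$, and perform a listed move as long as one lowers (2) by more than $\eta=\gamma^2\tau/4$. The objective starts at $k+\gamma\le2k$. So there are at most $2k/\eta=\tau^{-1}\mathrm{poly}(k/\delta)$ moves, and $N\le2k/\gamma$ throughout. Building and evaluating the list takes $|E|\cdot\mathrm{poly}(k/\delta)$ operations per move. The sweeps take $O(|E|+n\log n)$ operations.

At termination the conclusion of Theorem 2.3 holds, with $\lambda(Y)+\tau=O(\tau)$. ◀

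## 6 The Proof of Part (a) of Theorem 1.3

Apply Lemma 2.4 to $F_{2k}$ with $\varepsilon=1/16$. Rescaling does not change the optimal partitions. So, with probability at least $9/10$, we are clustering a $(2k,1/16)$-spread map $Y:V\to\mathbb R^h$ with $h=O(\log k)$ and $\lambda(Y)\le8\lambda_{2k}$.

Let $A_1,\dots,A_k$ be an optimal k-means partition of the points $Y(u)$ with weights $d_u$. Its centers $c_i$ are the centroids, and each point is assigned to a nearest center. Write $\mu_i=\mu(A_i)$.

**▶ Lemma 6.1.** *The optimal cost is at least $k/5$.*

*Proof.* In this proof $x_u$, $m$ and $\bar x$ refer to the radial instance. Let $\hat c$ be a unit vector with $c_i=\|c_i\|\hat c$. Comparing with the distance to the ray through $\hat c$,

$$\|Y(u)-c_i\|^2\ge r_u^2\big(1-\langle x_u,\hat c\rangle_+^2\big)\ge\tfrac12r_u^2\big(1-\langle x_u,\hat c\rangle\big).$$

By (4), the cost of $A_i$ is therefore at least

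$$\tfrac12m(A_i)\big(1-\|\bar x(A_i)\|\big)\ge\tfrac14m(A_i)\big(1-\|\bar x(A_i)\|^2\big)\ge\tfrac14\big(\tfrac{15}{16}m(A_i)-1\big).$$

The last expression is also a lower bound when $m(A_i)=0$. The weights sum to $2k$, so the total cost is at least $7k/32$. ◀

**▶ Lemma 6.2.** *For all $i\ne j$ we have $\mu_jD_{ij}^2\ge1/(1440\,h\Lambda)$.*

*Proof.* Some cluster $A_l$ has cost at least $1/5$. So some coordinate $y_u$ of $Y(u)-c_l$ satisfies
$$R:=\sum_{u\in A_l}d_uy_u^2\ge1/(5h).$$
The vertices with $y_u^2<R/(2\mu_l)$ contribute at most $R/2$. The others satisfy $R/(2\mu_l)\le y_u^2\le R/\min_vd_v$. Grouping them by the sign of $y_u$ and by $\lfloor\log_2|y_u|\rfloor$ gives at most $\Lambda+5\le6\Lambda$ groups.

One group $T$ contributes at least $R/(12\Lambda)$. Its values have the same sign and differ by at most a factor 2. So its centroid $c_T$ satisfies

$$g:=\mu(T)\|c_T-c_l\|^2\ge\frac R{48\Lambda}\ge\frac1{240\,h\Lambda}.$$

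Now relocate $c_j$ to $c_T$ and assign $T$ to it, which saves $g$. Assign $A_j\setminus T$ to $c_i$.

If $j\ne l$, this reassignment costs $\mu_jD_{ij}^2$. If $j=l$, it costs at most $\mu_jD_{ij}^2+2\sqrt{g\mu_j}\,D_{ij}$, because
$$\Big\|\sum_{u\in A_j\setminus T}d_u(Y(u)-c_j)\Big\|=\sqrt{g\,\mu(T)}.$$
In both cases optimality gives $\mu_jD_{ij}^2\ge(\sqrt2-1)^2g\ge g/6$. ◀

Consider the instance with points $Y(u)$, weights $d_u$ and capacities $w_{uv}$. In it, $e_i=\mu_i\phi(A_i)$. For $v\in A_j$ with $j\ne i$, Lemma 6.2 gives

$$\|Y(v)-c_i\|\ge D_{ij}/2=\Omega\big((\mu_ih\Lambda)^{-1/2}\big).$$

Apply Lemma 2.1 with $B=V\setminus A_i$, $\eta=0$ and $\theta$ uniform in $\Theta$. By (6), $a^2=\Omega(e_i^2/(\mu_ih^2\Lambda))$. Hence
$$\phi(A_i)^2=O(h^2\Lambda\,\Phi_i).$$

Since the centers are centroids, $\sum_ud_u\|c(u)\|^2\le\|Y\|^2=2k$. By (5),

$$\sum_i\Phi_i=2\sum_ud_u\langle(LY)(u),c(u)\rangle\le2\|LY\|\|Y\|\le32\,k\lambda_{2k}.$$

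Summing the bound on $\phi(A_i)^2$ over $i$ completes the proof. ◀

## 7 The Proof of Part (b) of Theorem 1.3

### 7.1 The Graph and its Embedding

Let $t=2\lceil\ln k\rceil$ and $\tau=100t/k$, with $k$ so large that $\tau\le1/4$. Let $\Xi$ be a multiset of at most $(2k)^t$ vectors in $\{\pm1\}^k$ whose coordinates are unbiased and $t$-wise independent. One obtains it from the polynomials of degree less than $t$ over a binary field of size between $k$ and $2k$.

The vertices are the triples $(i,j,\xi)$ with distinct $i,j\in\{1,\dots,k\}$ and $\xi\in\Xi$. We call $i$ the *tail*. The edge weights are the transition probabilities of the following symmetric walk.

- With probability $1/2$, exchange $i$ and $j$.
- With probability $\tau$, redraw $j$ uniformly among the indices other than $i$.
- With probability $\tau$, replace $\xi$ by $\xi'$, chosen with probability $(1+\langle\xi,\xi'\rangle/k)/|\Xi|$.
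- Otherwise, stay.

All degrees are 1, and $\Lambda=O(\log^2k)$. The *star* $P_i$ consists of the vertices with tail $i$. Its conductance is exactly $1/2$.

**▶ Lemma 7.1.** *We have $\lambda_k<\lambda_{k+1}$ and $\lambda_{2k}<\tau\le\lambda_{2k+1}$. Up to scaling and isometry,*
$$F_{2k}(i,j,\xi)=(\alpha\mathbf e_i+\beta\mathbf e_j,\ \sigma\xi),$$
*where the $\mathbf e_i$ are the standard basis vectors, $\alpha>\beta>0$, $\alpha^2+\beta^2=1$, $\alpha^2-\alpha\beta\ge\tau/5$ and $\sigma^2\le1/k$. The same holds for $F_k$ with $\sigma=0$.*

*Proof.* The Laplacian is the sum of an operator on $(i,j)$ and an operator on $\xi$, so their eigenvalues add. The second operator has eigenvalue $0$ on constants, $\tau(1-1/k)$ on the $k$ coordinates of $\xi$, and $\tau$ on the orthogonal complement.

The first operator preserves the space of functions $g(i)+g'(j)$. Redrawing $j$ annihilates the orthogonal complement of this space, so the eigenvalues there are at least $\tau$. If $\sum_i g(i)=0$, the operator acts on the coefficients of $\alpha g(i)+\beta g(j)$ by the matrix

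$$\begin{pmatrix}\frac12&-\frac12+\frac\tau{k-1}\\[2pt]-\frac12&\frac12+\tau\end{pmatrix}.$$

Its characteristic polynomial is $x^2-(1+\tau)x+\frac{\tau k}{2(k-1)}$. This is positive at $\tau/4$ and negative at $3\tau/4$ and at $\tau$. So one root $\lambda$ lies in $(\tau/4,3\tau/4)$, and the other exceeds $\tau$.

The eigenvector for $\lambda$ has $\alpha=(1+2\tau-2\lambda)\beta\ge(1+\tau/2)\beta$. Normalizing $\alpha^2+\beta^2=1$ gives $\alpha^2-\alpha\beta\ge\tau/5$.

Since $\lambda+\tau(1-1/k)>\tau$, the eigenvalues of $G$ below $\tau$ are, in increasing order, $0$ once, $\lambda$ with multiplicity $k-1$, and $\tau(1-1/k)$ with multiplicity $k$.

Finally, for every unit vector $g$ with zero sum, $\alpha g(i)+\beta g(j)$ has mean square $\sigma^2=(1-2\alpha\beta/(k-1))/k$. Each coordinate of $\xi$ has mean square 1. This gives the stated form of the embedding. ◀

### 7.2 The Stars are the Only Optimum

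Give each vertex mass $1/|\Xi|$, and write $|T|$ for the mass of a set $T$. Each star has mass $k-1$. For an embedding $X$, minimizing the k-means cost is the same as maximizing the sum, over the clusters $T$, of the *gains* $\|\int_TX\|^2/|T|$. Each star has gain $\alpha^2(k-1)+\beta^2$.

Fix a cluster $T$, and let $P$ be a star that meets it in the largest mass. Put $y=|T\setminus P|$ and $z=|P\setminus T|$. We bound the gain from each block of coordinates.

*First block.* Put $\zeta=\alpha^2-\alpha\beta$. For ordered pairs $a$ and $b$, the inner product of the corresponding vectors $\alpha\mathbf e_i+\beta\mathbf e_j$ is at most

$$\alpha^2+\beta^2\,[a=b]-\zeta\,[\text{the tails differ}]+\alpha\beta\,[b\text{ is the reverse of }a].$$

In $T\times T$, the first event has mass at most $|T|$. The second has mass at least $|T|^2-|T|\,|T\cap P|=|T|\,y$. The third has mass at most $\min(2y,|T|)$.

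We have $\alpha\beta\le1/2$, and at least one of $|T|$ and $z$ is at least $(k-1)/2$. So the gain from this block is at most

$$\alpha^2|T|+\beta^2-\zeta y+\frac{2(y+z)}{k-1}.\tag{10}$$

*Second block.* For a unit vector $\theta$, $t$-wise independence and Khintchine's inequality give $(\mathbb E\langle\theta,\xi\rangle^t)^{1/t}\le\sqrt t$. Since $\int_P\xi=0$, we may bound $\int_T\langle\theta,\xi\rangle$ by integrating $|\langle\theta,\xi\rangle|$ over either $T$ or $T\triangle P$.

Put $s=\min(|T|,y+z)$. The total mass is at most $k^2\le e^t$, so Hölder's inequality gives

$$\Big\|\int_T\xi\Big\|^2\le e^2t\,s^{2-2/t}\le8t\,s\max(s,1).$$

If $|T|\ge1$, then $s\max(s,1)/|T|\le s\le y+z$. If $|T|<1$, then $s\max(s,1)/|T|\le1\le z$. As $\sigma^2\le1/k$, the gain from this block is at most

$$8t(y+z)/k.\tag{11}$$

*Summing.* There are $k$ clusters and the total mass is $k(k-1)$. Hence
$$\sum z=k(k-1)-\sum(|T|-y)=\sum y.$$
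By (10) and (11), the total gain is at most

$$\alpha^2k(k-1)+k\beta^2-\Big(\zeta-\frac4{k-1}-\frac{16t}k\Big)\sum y .$$

The first two terms are the gain of the partition into stars. The bracket is positive, because $\zeta\ge\tau/5=20t/k$. So in an optimal partition every cluster has $y=z=0$. Every cluster is therefore a star, and has conductance $1/2$. ◀
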